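# An Elementary Proof of the Adaptivity Gap in Quantum Hypothesis Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Why is it expensive to fix all measurements in advance? Fawzi, Flammarion, Garivier and Oufkir proved a polynomial separation between adaptive and non-adaptive strategies for learning a $d$-dimensional state that is diagonal in one of $m$ known bases. We give a short, self-contained proof of this separation. The hard states are explicit, and the lower bound comes down to Assouad's method and the inequality $\mathrm{tr}(M^2)\le(\mathrm{tr}\,M)^2$ for $M\succcurlyeq0$. The proof also removes a factor $\log m$. It shows that $\Omega(\min\{md,d^2\}/\varepsilon^2)$ non-adaptive copies are necessary, which is optimal up to a constant for $m\le e^d$.

## 1 Introduction

Suppose that an unknown quantum state is close to one of $m$ known candidates and shares its eigenbasis. A learner who measures one copy at a time can first identify the candidate, and then estimate the eigenvalues in the right basis. A learner who fixes every measurement beforehand has to prepare for all the bases at once.

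The main result of Fawzi et al. (2023) is that this difference is polynomial. At precision $\varepsilon$, an adaptive algorithm needs only $\mathcal O(d\log(m)/\varepsilon^2)$ copies (their Prop. 4.3). For suitable candidates, every non-adaptive algorithm needs
$$\Omega\left(\min\left\{\frac{md}{\log(m)\,\varepsilon^2},\frac{d^2}{\varepsilon^2}\right\}\right)$$
copies (their Prop. 4.5, restated as Theorem C.1). Their proof assumes $\varepsilon\le1/20$ and $m\le e^{d^2/3000}$. It draws Haar-random bases, packs exponentially many spectra in each of them, and applies Fano's inequality. The mutual information is bounded by a supremum over the unit ball, which is then controlled by concentration on the unitary group, an exponential moment estimate and a net.

| | Fawzi et al. (2023) | This article |
|---|---|---|
| Adaptive, upper bound | $\mathcal O(d\log m)$ | same (Thm. 3.2) |
| Non-adaptive, lower bound | $\Omega(\min\{md/\log m,\,d^2\})$ | $\Omega(\min\{md,d^2\})$ (Thm. 3.2) |
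| Non-adaptive, upper bound | $\mathcal O(\min\{md,d^2\})$ | same (App. A.1) |
| Adaptive, lower bound | $\Omega(d)$ | same (App. A.2) |

Table 1: Copy complexity in units of $1/\varepsilon^2$, for $2\le m\le e^d$. The first two rows form the separation, which we prove for all $m\le e^{d^2-1}$.

**Contributions** We prove the separation with a stronger lower bound and in a wider range of parameters. We replace the random bases by edge-disjoint perfect matchings of a complete bipartite graph. Each matching defines a candidate, and each of its edges carries one unknown sign, stored in an off-diagonal entry of the state. The lower bound then follows from two facts.

1. A correct learner collects a constant amount of information about an average sign of the true matching.
2. One measurement gives $\mathcal O(\varepsilon^2)$ information in total, summed over the edges of all the matchings.

A non-adaptive learner therefore pays $\Omega(1/\varepsilon^2)$ per edge, and there are $\Omega(\min\{md,d^2\})$ edges. This argument uses no Haar integral, concentration inequality, packing of spectra or Fano inequality. For the upper bound we keep the algorithm of Fawzi et al., and replace its appeal to shadow tomography by a direct variance computation.

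Their results on two hypotheses are separate from the separation and are not treated here. The same goes for the additive term $\log(m)/\varepsilon^2$ in their adaptive lower bound, which matters only for $m>e^d$.

**Related work** The tools we use are known. The first fact is the method of Assouad (1983). The second is a form of the trace inequality of Gill & Massar (2000), which also appears in the work of Liu & Acharya (2024) on state certification. Acharya et al. (2025) combine these two tools to prove lower bounds for full tomography, and our one-copy estimate follows theirs. Their hypercube consists of non-commuting perturbations, so it needs a probabilistic operator norm bound. We use many small commuting hypercubes, for which positivity and trace distances can be read off directly.

Closest in mechanism is the work of Goldar et al. (2026). They divide the Gill–Massar budget among hidden labels, and obtain an exponential advantage for adaptive estimation of one scalar parameter. Their finite-sample bound compares two states, whereas the present problem has an additional factor $d$ that comes from learning a whole spectrum. In classical statistics, Acharya et al. (2022) use an Assouad-type bound to separate interactive from non-interactive protocols for block-sparse mean estimation under communication constraints.

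On the algorithmic side, Flammia & O'Donnell (2023, Sec. 3.6) use matchings and measurements on pairs of basis vectors for tomography. Wang (2025) uses such pair measurements for classical shadows. Our median-of-means step is that of Huang et al. (2020).

What is new here is the matching instance, and the resulting short proof without the logarithmic loss. We know of no earlier proof of the theorem besides the original one.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are natural. A state is a positive semi-definite $d\times d$ matrix of trace one. We set $\|A\|_{\mathrm{tr}}=\frac12\mathrm{tr}|A|$ and write $\|A\|$ for the operator norm. For matrices $A,B$ and states $\rho,\sigma$,
$$|\mathrm{tr}(AB)|\le2\|A\|\,\|B\|_{\mathrm{tr}},\qquad \|\rho-\sigma\|_{\mathrm{tr}}=\max_{0\preccurlyeq O\preccurlyeq\mathbb I}\mathrm{tr}\big(O(\rho-\sigma)\big).\tag{1}$$

A POVM $\mathcal M$ is a finite family of non-zero positive semi-definite matrices with sum $\mathbb I$. Applied to $\rho$, it produces an outcome with law $\rho(\mathcal M)=(\mathrm{tr}(\rho M))_{M\in\mathcal M}$.

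An algorithm draws a random seed, measures $N$ copies of $\rho$ one at a time with POVMs $\mathcal M_1,\dots,\mathcal M_N$, and returns a function of its *transcript*, meaning the seed and the outcomes. It is *non-adaptive* if the POVMs depend only on the seed. It is *adaptive* if $\mathcal M_t$ may also depend on earlier outcomes.

We use the chain rule for the Kullback–Leibler divergence and the following standard inequalities, in which $|f|\le1$:
$$|\mathbb E_Pf-\mathbb E_Qf|\le2\,\mathrm{TV}(P,Q),\qquad 2\,\mathrm{TV}(P,Q)^2\le\mathrm{KL}(P\|Q)\le\sum_x\frac{(P_x-Q_x)^2}{Q_x}.\tag{2}$$

## 3 Separation between adaptive and non-adaptive strategies

**Definition 3.1** (Problem $(P)$ of Fawzi et al., 2023). An instance consists of known states $\sigma_1,\dots,\sigma_m$ at pairwise trace distance at least $\varepsilon$, each given with an orthonormal eigenbasis $\mathcal B_j$. A state $\rho$ is *admissible* if, for some $j^\star$, it is diagonal in $\mathcal B_{j^\star}$ and $\|\rho-\sigma_{j^\star}\|_{\mathrm{tr}}\le\varepsilon/3$. An algorithm *solves* the instance if, for every admissible $\rho$, it returns with probability at least $2/3$ a state $\tilde\rho$ with $\|\tilde\rho-\rho\|_{\mathrm{tr}}\le\varepsilon/10$.

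**Theorem 3.2.** *Let $d,m\ge2$ and $0<\varepsilon\le1/16$.*

*(i) Every instance of $(P)$ is solved by an adaptive algorithm with $\mathcal O(d\log(m)/\varepsilon^2)$ copies.*

*(ii) If $m\le e^{d^2-1}$, there is an instance for which every non-adaptive algorithm needs*
$$N\ge\frac{\min\{md,\,d^2\}}{4050\,\varepsilon^2}.$$

For $m=d$, this compares $\mathcal O(d\log(d)/\varepsilon^2)$ with $\Omega(d^2/\varepsilon^2)$.

### 3.1 Upper bound

One fixed measurement is enough to identify the candidate.

**Lemma 3.3.** *There is a POVM $\mathcal M_0$ and, for each Hermitian $O$, a real function $Y_O$ of its outcome such that, for every state $\rho$,*
$$\mathbb E\,Y_O=\mathrm{tr}(\rho O),\qquad \mathbb E\,Y_O^2\le4d\sum_a\rho_{aa}(O^2)_{aa}\le4d\|O\|^2.$$

*Proof.* For $(a,b)\in[d]^2$ and a fourth root of unity $\omega$, let $|v\rangle=|a\rangle+\omega|b\rangle$. The matrices $|v\rangle\langle v|/(8d)$ sum to $\mathbb I$, and the non-zero ones form $\mathcal M_0$. The outcome $(a,b,\omega)$ has probability
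$$\frac{\rho_{aa}+\rho_{bb}+\omega\rho_{ab}+\bar\omega\rho_{ba}}{8d}.$$
Set $Y_O=2d\,\mathrm{Re}(\bar\omega O_{ba})$. Since $\sum_\omega\omega=\sum_\omega\omega^2=0$, we get $\mathbb E\,Y_O=\sum_{a,b}\rho_{ab}O_{ba}=\mathrm{tr}(\rho O)$ and
$$\mathbb E\,Y_O^2\le\sum_{a,b}\frac{\rho_{aa}+\rho_{bb}}{2d}\,4d^2|O_{ab}|^2=4d\sum_a\rho_{aa}(O^2)_{aa}.\qquad\square$$

*Proof of Theorem 3.2(i).* We follow the two phases of Algorithm 1 of Fawzi et al. (2023).

**Finding the basis.** For $j\ne l$, use (1) to choose $0\preccurlyeq O_{jl}\preccurlyeq\mathbb I$ with $\mathrm{tr}(O_{jl}(\sigma_j-\sigma_l))\ge\varepsilon$. Apply $\mathcal M_0$ to $L$ batches of $\lceil1600d/\varepsilon^2\rceil$ copies, where $L$ is the least odd integer above $8\log(6m^2)$. Let $\mu_{jl}$ be the median of the batch means of $Y_{O_{jl}}$.

By Chebyshev's inequality, a batch mean misses $\mathrm{tr}(\rho O_{jl})$ by more than $\varepsilon/10$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-L/8}$. So with probability at least $5/6$, all the $\mu_{jl}$ are accurate to $\varepsilon/10$.

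Select the index $s$ minimizing $\max_{j\ne l}|\mu_{jl}-\mathrm{tr}(\sigma_sO_{jl})|$. On the event above, this maximum is at most $\varepsilon/3+\varepsilon/10<\varepsilon/2$ for $s=j^\star$. For $s\ne j^\star$, the pair $(j^\star,s)$ makes it at least $\varepsilon-\varepsilon/3-\varepsilon/10>\varepsilon/2$. Hence $j^\star$ is selected.

**Learning the eigenvalues.** Measure $N_2=\lceil900d/\varepsilon^2\rceil$ new copies in the selected basis. Return the state that is diagonal in this basis and has the empirical frequencies as eigenvalues. If the basis is correct and $\rho$ has eigenvalues $\lambda_a$, the expected trace distance is at most
$$\frac12\sum_a\sqrt{\lambda_a/N_2}\le\frac12\sqrt{d/N_2}\le\frac{\varepsilon}{60}.$$
By Markov's inequality, this phase fails with probability at most $1/6$. $\square$

### 3.2 Lower bound

**Construction** Let $n=\lfloor d/2\rfloor\ge d/3$ and $k=\min\{m,n\}$. For $y\in[k]$ and $i\in[n]$, let $i\oplus y\in[n]$ be the sum modulo $n$, and put
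$$X_{y,i}=|i\rangle\langle n+(i\oplus y)|+|n+(i\oplus y)\rangle\langle i|.$$
These $kn$ traceless matrices occupy disjoint entries. So they are orthogonal for the Hilbert–Schmidt inner product, and $\mathrm{tr}(X_{y,i}^2)=2$.

For fixed $y$, the pairs $\{i,n+(i\oplus y)\}$ form a matching. Let $\mathcal B_y$ consist of the vectors $(|i\rangle\pm|n+(i\oplus y)\rangle)/\sqrt2$, together with $|d\rangle$ if $d$ is odd. For real $\theta_i$, the matrix $\sum_i\theta_iX_{y,i}$ is diagonal in $\mathcal B_y$, with eigenvalues $\pm\theta_i$ and one more zero if $d$ is odd. Therefore
$$\Big\|\sum_i\theta_iX_{y,i}\Big\|=\max_i|\theta_i|,\qquad\Big\|\sum_i\theta_iX_{y,i}\Big\|_{\mathrm{tr}}=\sum_i|\theta_i|.\tag{3}$$

For $y\in[k]$ and $z\in\{\pm1\}^n$, define
$$\sigma_y=\frac{\mathbb I}{d}+\frac{2\varepsilon}{n}\sum_iX_{y,i},\qquad\rho_{y,z}=\sigma_y+\frac{\varepsilon}{3n}\sum_iz_iX_{y,i}.$$
These matrices have three properties.

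- They are states with all eigenvalues at least $\frac1{2d}$, because $\frac{7\varepsilon}{3n}\le\frac{7\varepsilon}{d}\le\frac1{2d}$.
- For $y\ne y'$, (1) and (3) give $\|\sigma_y-\sigma_{y'}\|_{\mathrm{tr}}\ge\frac12\sum_i\mathrm{tr}\big(X_{y,i}(\sigma_y-\sigma_{y'})\big)=2\varepsilon$.
- The state $\rho_{y,z}$ is diagonal in $\mathcal B_y$ and at distance $\varepsilon/3$ from $\sigma_y$, so it is admissible.

If $m>k$, we complete the instance by adding $m-k$ candidates one at a time, with any eigenbases. They play no further role. The usual volume argument shows that there is room for them.

**Lemma 3.4.** *Given states $\tau_1,\dots,\tau_K$ with $K<e^{d^2-1}$, some state is at trace distance more than $\varepsilon$ from all of them.*

*Proof.* Let $B$ be the unit ball of $\|\cdot\|_{\mathrm{tr}}$ in the space of traceless Hermitian matrices, which has real dimension $d^2-1$. Each $H\in B$, with positive and negative parts $H_\pm$, is the difference of the two states $H_\pm+(1-\|H\|_{\mathrm{tr}})\mathbb I/d$. If the claim failed, the $K^2$ sets $\tau_a-\tau_b+2\varepsilon B$ would thus cover $B$. Comparing volumes gives $K^2\ge(2\varepsilon)^{-(d^2-1)}\ge8^{d^2-1}$, a contradiction since $8>e^2$. $\square$

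Fix an algorithm that solves this instance, and let $P_{y,z}$ be the law of its transcript on input $\rho_{y,z}$. Write $z^i$ for $z$ with its $i$-th sign flipped. Averages over $y$, $z$ and $i$ are uniform. The first step is Assouad's argument.

**Lemma 3.5** (Information needed). *For every $y\in[k]$,*
$$\mathbb E_{z,i}\,\mathrm{KL}(P_{y,z}\|P_{y,z^i})\ge\frac8{225}.$$

*Proof.* Fix $y$. From the output $\tilde\rho$, define $g_i=\frac{3n}{2\varepsilon}\mathrm{tr}\big(X_{y,i}(\tilde\rho-\sigma_y)\big)$, and let $f_i$ be the point of $[-1,1]$ nearest to $g_i$. These functions of the transcript do not depend on $z$. By orthogonality, (1) and (3),
$$\frac1n\sum_i|g_i-z_i|=\frac{3}{2\varepsilon}\max_{s\in\{\pm1\}^n}\mathrm{tr}\Big(\sum_is_iX_{y,i}\,(\tilde\rho-\rho_{y,z})\Big)\le\frac3\varepsilon\|\tilde\rho-\rho_{y,z}\|_{\mathrm{tr}}.$$
Also $z_if_i=1-|f_i-z_i|\ge1-|g_i-z_i|$. So the score $\frac1n\sum_iz_if_i$ is at least $7/10$ when the algorithm succeeds on $\rho_{y,z}$, and it always lies in $[-1,1]$. Its expectation is therefore at least $\frac23\cdot\frac7{10}-\frac13=\frac2{15}$. Pairing $z$ with $z^i$ gives
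$$\frac2{15}\le\mathbb E_{z,i}\big[z_i\,\mathbb E_{P_{y,z}}f_i\big]=\mathbb E_{z,i}\Big[\frac{z_i}2\big(\mathbb E_{P_{y,z}}f_i-\mathbb E_{P_{y,z^i}}f_i\big)\Big]\le\mathbb E_{z,i}\,\mathrm{TV}(P_{y,z},P_{y,z^i}).$$
Square both sides, then apply Jensen's inequality and $2\,\mathrm{TV}^2\le\mathrm{KL}$. $\square$

The second step shows that all $kn$ signs compete for the information in one copy.

**Lemma 3.6** (Information per copy). *For every POVM $\mathcal M$ and every $z$,*
$$\sum_{y,i}\mathrm{KL}\big(\rho_{y,z}(\mathcal M)\,\|\,\rho_{y,z^i}(\mathcal M)\big)\le16\,\varepsilon^2.$$

*Proof.* For $M\succcurlyeq0$, Bessel's inequality gives
$$\sum_{y,i}\big(\mathrm{tr}(MX_{y,i})\big)^2\le2\,\mathrm{tr}(M^2)\le2(\mathrm{tr}\,M)^2.$$
We have $\rho_{y,z}-\rho_{y,z^i}=\pm\frac{2\varepsilon}{3n}X_{y,i}$ with $3n\ge d$, and $\mathrm{tr}(M\rho_{y,z^i})\ge\mathrm{tr}(M)/(2d)$. By the last inequality of (2), the sum in the statement is at most
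$$\frac{8\varepsilon^2}{d}\sum_{M\in\mathcal M}\sum_{y,i}\frac{(\mathrm{tr}(MX_{y,i}))^2}{\mathrm{tr}\,M}\le\frac{16\varepsilon^2}{d}\sum_{M\in\mathcal M}\mathrm{tr}\,M=16\,\varepsilon^2.\qquad\square$$

*Proof of Theorem 3.2(ii).* Suppose that the algorithm is non-adaptive. Given the seed, its outcomes are independent, and its POVMs are the same for every $y$ and $z$. This is the only place where non-adaptivity is used. Lemma 3.5, the additivity of KL and Lemma 3.6 give
$$\frac8{225}\le\mathbb E_{y,z,i}\,\mathrm{KL}(P_{y,z}\|P_{y,z^i})=\mathbb E_{\mathrm{seed},z}\sum_{t=1}^N\frac1{kn}\sum_{y,i}\mathrm{KL}\big(\rho_{y,z}(\mathcal M_t)\,\|\,\rho_{y,z^i}(\mathcal M_t)\big)\le\frac{16N\varepsilon^2}{kn}.$$
Hence $N\ge kn/(450\varepsilon^2)$. Finally, $kn\ge\min\{md,d^2\}/9$. $\square$

App. A derives the other two rows of Table 1 from the same lemmas, and extends the lower bounds to random stopping times. Theorem 3.2 does not depend on it.

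## 4 Conclusion

The separation for $(P)$ reduces to counting matrix entries. An adaptive learner has to estimate the entries of one matching, while a non-adaptive learner has to estimate those of all $k$ matchings. For $m\le e^d$, this determines the worst-case non-adaptive complexity as $\Theta(\min\{md,d^2\}/\varepsilon^2)$. Our argument does not decide whether the factor $\log m$ in the adaptive upper bound is necessary.

## References

J. Acharya, C. L. Canonne, Z. Sun and H. Tyagi. The role of interactivity in structured estimation. arXiv:2203.06870, 2022.

J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu. Pauli measurements are not optimal for single-copy tomography. arXiv:2502.18170, 2025.

P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris, Sér. I*, 296:1021–1024, 1983.

O. Fawzi, N. Flammarion, A. Garivier and A. Oufkir. On adaptivity in quantum testing. *Transactions on Machine Learning Research*, 2023.

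S. T. Flammia and R. O'Donnell. Quantum chi-squared tomography and mutual information testing. arXiv:2305.18519, 2023.

R. D. Gill and S. Massar. State estimation for large ensembles. *Physical Review A*, 61:042312, 2000.

A. Goldar, Z. Qin, Z. Zhu, Z.-X. Gong and M. B. Wakin. Adaptive local measurements for quantum learning can exponentially outperform nonadaptive global measurements. arXiv:2610.38922, 2026.

H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 16:1050–1057, 2020.

Y. Liu and J. Acharya. The role of randomness in quantum state certification with unentangled measurements. *Conference on Learning Theory*, 2024.

Y. Wang. Quantum advantage via efficient postprocessing on qudit classical shadow tomography. *Physical Review Letters*, 2025.

## A Complementary bounds for the problem $(P)$

### A.1 Non-adaptive strategies

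**Proposition A.1.** *Every instance is solved by a non-adaptive algorithm with $\mathcal O\big(d(\min\{m,d\}+\log m)/\varepsilon^2\big)$ copies.*

*Proof.* The first phase of Sec. 3.1 is already non-adaptive. If $m\le d$, run the second phase in all $m$ bases and keep the result for the selected one.

If $m>d$, apply $\mathcal M_0$ to $N_3=\lceil(120d/\varepsilon)^2\rceil$ further copies instead. Condition on the first phase being correct, and let $\Pi_1,\dots,\Pi_d$ be the projectors of the selected basis. The empirical mean $\hat\lambda_a$ of $Y_{\Pi_a}$ is an unbiased estimate of $\lambda_a$. Since $\sum_a\Pi_a^2=\mathbb I$, Lemma 3.3 gives $\sum_a\mathbb E\,Y_{\Pi_a}^2\le4d$. By Cauchy–Schwarz, $\mathbb E\|\hat\lambda-\lambda\|_1\le2d/\sqrt{N_3}\le\varepsilon/60$.

Return $\sum_a\tilde\lambda_a\Pi_a$, where $\tilde\lambda$ is a probability vector nearest to $\hat\lambda$ in $\ell_1$. Its trace distance to $\rho$ is $\frac12\|\tilde\lambda-\lambda\|_1\le\|\hat\lambda-\lambda\|_1$. By Markov's inequality, this exceeds $\varepsilon/10$ with probability at most $1/6$. $\square$

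### A.2 Adaptive strategies

**Proposition A.2.** *On the instance of Sec. 3.2, every adaptive algorithm needs $N\ge d/(1350\,\varepsilon^2)$.*

*Proof.* Fix $y=1$. For each $z$, the chain rule and Lemma 3.6 give
$$\sum_i\mathrm{KL}(P_{1,z}\|P_{1,z^i})=\mathbb E_{P_{1,z}}\sum_{t=1}^N\sum_i\mathrm{KL}\big(\rho_{1,z}(\mathcal M_t)\,\|\,\rho_{1,z^i}(\mathcal M_t)\big)\le16N\varepsilon^2.$$
Lemma 3.5 then gives $N\ge n/(450\varepsilon^2)$. $\square$

We cannot also sum over $y$ here, because the law of $\mathcal M_t$ now depends on $y$.

### A.3 Sequential strategies

Suppose that a correct algorithm chooses when to stop, and uses at most $T$ copies in expectation on every admissible state. Interrupt it after $\lfloor15T\rfloor$ copies. If it has not finished, set all $f_i=0$ in the proof of Lemma 3.5.

By Markov's inequality, this happens with probability at most $1/15$, and it changes the score by at most $1$. The expected score thus remains at least $1/15$, so the conclusion of Lemma 3.5 holds with $2/225$ for the truncated transcript. Consequently, Theorem 3.2(ii) and Proposition A.2 hold for $T$ in place of $N$, with the lower bounds divided by $60$.
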